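# The Price of Sampling in Greedy $k$-Regret Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-regret minimization query summarizes a $d$-dimensional dataset by $k$ points, among which every user with a linear utility function should find a nearly best choice. The usual greedy algorithm solves one linear program per data point in every round. StocPresGreed saves a factor $m$ by examining a fresh random $1/m$ fraction of the data instead. We determine what this saving costs in the worst case. First, the output size has a sharp threshold at $d\ln m+m\ln d$. Below it, the happiness ratio can be arbitrarily small with high probability, on data where the unsampled algorithm is almost perfect. Above it, the ratio is at least $d^{-1/2-o(1)}$ with high probability on every dataset. Second, for fixed $d$ and all $k$ and $m$, the worst-case regret ratio has order $K^{-2/(d-1)}$, where $K=m\ln(1+e^{k/m}/m)$. With the prescribed sample size, $K$ stays bounded as $k$ grows, so the regret does not tend to zero. Finally, preselecting $d$ points and scanning the data once at the end removes both losses.

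## I. Introduction

Multi-criteria decision making often requires showing a user a few items from a large collection. A top-$k$ query needs the user's utility function, and a skyline query may return too many items. The $k$-regret minimization query of Nanongkai et al. [1] avoids both problems. It asks for $k$ points that retain as large a fraction of the best utility as possible for every linear utility function. This fraction is the *minimum happiness ratio*, and its complement is the *maximum regret ratio*.

The standard greedy method [1], called PresGreed by Zheng et al. [2], solves about $nk$ linear programs (LPs) on $n$ points. To accelerate it, they propose StocPresGreed, which evaluates only

$$s=\frac nk\ln\frac{\lambda}{\lambda-1+\epsilon}$$

random points per round. Here $0<\epsilon<1$, and $\lambda\ge1$ is the *sample factor*. They state the expected approximation ratio $1-\exp(-(1-\epsilon)(k-1)\gamma/(\lambda k))$, where $\gamma$ is the submodularity ratio of the instance. This suggests that fixed values of $\epsilon$ and $\lambda$ cost only a constant factor. However, [2] gives no lower bound on $\gamma$, and it relies on a heuristic to treat the selected point as the one with the largest marginal gain.

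We therefore ask: *if sampling makes each round $m$ times cheaper, how many more points must the algorithm return?*

The answer involves two costs. The algorithm must wait for rare important points, as a coupon collector does. It also spends output on record values of an attribute that later samples supersede. Table I illustrates the first cost for the two settings tested in [2]. Up to constants depending on $d$, the worst-case regret of StocPresGreed equals that of an optimal algorithm allowed only $K$ points.

**Table I. The effective output size $K$ of Theorem 2.**

| Setting | $k=10$ | $k=25$ | $k=100$ | $k=1000$ | $k\to\infty$ |
|---|---|---|---|---|---|
| $\epsilon=0.01,\ \lambda=1.01$ | 7.7 | 14.0 | 27.8 | 46.1 | 50.5 |
| $\epsilon=0.1,\ \lambda=1.1$ | 3.9 | 4.7 | 5.3 | 5.5 | 5.5 |

**Contributions.** The following quality bounds depend neither on $n$ nor on any parameter of the data other than $d$.

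- We prove a sharp threshold at $k=d\ln m+m\ln d$, including both leading constants (Theorem 1).
- For fixed $d$, we determine the worst-case regret up to a constant factor for every output size and sampling rate (Theorem 2). The optimal order is reached at $(1+o(1))\,n\ln k$ LPs.
- We give a modification that reaches the optimal order with $O(n)$ LPs and needs only $O(d+\sqrt{dm})$ points in high dimension (Theorem 3).

**Road map.** Section II fixes the model and develops the tools. Section III proves the three theorems. Section IV discusses earlier work, and Section V concludes. The study is theoretical and reports no experiments.

## II. Preliminaries

Table II collects the main notation. The letters $C$ and $c$ denote positive constants that depend only on $d$ and may change from line to line.

**Table II. Notation.**

| Symbol | Meaning |
|---|---|
| $D,\ n,\ d$ | dataset, its size, its dimension |
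| $S_t$ | selected set at time $t$ |
| $S[j]$ | $\max_{q\in S}q[j]$ |
| $g_S(p)$ | score of $p$ with respect to $S$ |
| $m,\ s$ | speed-up $m\ge1$, sample size $s=\lceil n/m\rceil$ |
| $x$ | $e^{-1/m}$ |

### A. K-Regret Minimization

Let $D$ consist of $n$ points with positive coordinates in dimension $d\ge2$. We call $D$ a *skyline dataset* if none of its points dominates another.

**Happiness and regret.** For nonempty $S\subseteq D$ and nonzero $v\ge0$, put $f_S(v)=\max_{q\in S}v\cdot q$. Define

$$H_D(S)=\min_v\frac{f_S(v)}{f_D(v)},\qquad R_D(S)=1-H_D(S).$$

The query asks to maximize $H_D(S)$ subject to $|S|\le k$.

**Score.** The *score* of a point $p$, computed by one LP, is

$$g_S(p)=\frac1{H_{S\cup\{p\}}(S)}=\max\Big\{1,\ \max_v\frac{v\cdot p}{f_S(v)}\Big\}.$$

Scores never increase as $S$ grows, and $H_D(S)=1/\max_{p\in D}g_S(p)$. Before each round we order the unselected points by decreasing score, breaking ties by a fixed rule. We write $z\preceq p$ if $z$ comes no later than $p$.

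> **Algorithm 1: StocPresGreed** [2]
> 1. Let $S_1$ consist of a point with the largest first coordinate.
> 2. For $t=2,\dots,k$, draw $s$ points independently and uniformly from $D\setminus S_{t-1}$. The *winner* is the drawn point that is earliest in the score order. Add it to obtain $S_t$.
> 3. Return $S_k$.

PresGreed examines all unselected points in step 2. The parameters of [2] correspond to

$$e^{k/m}=\frac{\lambda}{\lambda-1+\epsilon}.\tag{1}$$

Rounds after $D$ is exhausted do nothing. As in the analysis in [2], we draw with replacement and perform all rounds. The pseudocode there returns early if every sampled score is 1. That version outputs a subset of ours, so our negative results apply to it too. Our positive results concern Algorithm 1.

### B. Function Properties

For a coordinate $j$ and a number $u>0$, define

$$U_j(u)=\{z\in D: z[j]>du\},\qquad \rho_j=|U_j(S[j])|.$$

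Each $\rho_j$ is nonincreasing during a run.

**Lemma 1.** *We have $\max_j p[j]/S[j]\le g_S(p)\le\max\{1,\ d\max_j p[j]/S[j]\}$. If $g_S(p)>d^2$, there is a coordinate $j=j(p)$ such that $p\in U_j(S[j])$ and every point of $U_j(p[j])$ has a strictly larger score than $p$.*

*Proof.* Coordinate utility functions give the first inequality. The second follows from $v[j]S[j]\le f_S(v)$. If $g_S(p)>d^2$, choose $j$ with $p[j]/S[j]\ge g_S(p)/d>d$. Every $z\in U_j(p[j])$ then has $g_S(z)>d\,p[j]/S[j]\ge g_S(p)$. ∎

Call $q_1,\dots,q_L$ a *$g$-ladder over $S$* if each $q_i$ has score greater than $g$ with respect to $S\cup\{q_1,\dots,q_{i-1}\}$. By monotonicity, any subsequence of the winners after time $t$ whose scores exceeded $g$ when selected is a $g$-ladder over $S_t$.

The next lemma adapts two known arguments. Part (a) is a diagonal version of a determinant argument [3], [4]. Part (b) uses the packing idea of Dudley and of Bronshtein and Ivanov [5], [6].

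**Lemma 2.**

*(a) Fix $\eta>0$ and let $d$ be sufficiently large. A $d^{1/2+\eta}$-ladder over $S$ with $q_i[j]\le d^2S[j]$ for all $i,j$ has length at most $3d/\eta$.*

*(b) Let $0<r\le d^2$. A $(1+r)$-ladder over $S$ with $g_S(q_i)\le1+3r/2$ for all $i$ has length at most $Cr^{-(d-1)/2}$.*

*Proof.* (a) Suppose such a ladder has length $L=\lceil3d/\eta\rceil$. Put $A_{ij}=S[j]^2+\sum_{l\le i}q_l[j]^2$. For each $i$, choose $v\ge0$ with utility at most 1 on $S\cup\{q_1,\dots,q_{i-1}\}$ and $v\cdot q_i>d^{1/2+\eta}$. Then $\sum_jv[j]^2A_{i-1,j}\le d+L$. By Cauchy–Schwarz,

$$\prod_j\frac{A_{ij}}{A_{i-1,j}}\ge\sum_j\frac{q_i[j]^2}{A_{i-1,j}}\ge\frac{d^{1+2\eta}}{d+L}.$$

Multiplying over $i$ gives $(1+Ld^4)^d\ge(d^{1+2\eta}/(d+L))^L$. The left side is $d^{(5+o(1))d}$ and the right side is $d^{(6-o(1))d}$, a contradiction.

(b) Rescaling coordinates preserves scores, so assume $S[j]=1$ for all $j$. Let $v_i$ witness the ladder condition for $q_i$, normalized so that $f_S(v_i)=1$. Then $v_i\in[0,1]^d$, $\|v_i\|\ge d^{-1/2}$ and $v_i\cdot q_i>1+r$. For $l<i$,

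$$v_i\cdot(q_i-q_l)>r,\qquad v_l\cdot(q_i-q_l)<(1+3r/2)-(1+r)=r/2.$$

Hence, for all $u,u'\in[1,3/2]$,

$$\|(q_i+uv_i)-(q_l+u'v_l)\|^2\ge4\,(uv_i-u'v_l)\cdot(q_i-q_l)>r.$$

The segments $\{q_i+uv_i:1\le u\le3/2\}$ therefore have disjoint neighborhoods of radius $\sqrt r/2$. Each neighborhood has volume at least $cr^{(d-1)/2}$. Since $q_i[j]\le1+3d^2/2$, all of them lie in a box of volume $C$. ∎

### C. Productive and Idle Rounds

Fix a level $g\ge1$. A *violator* is a point whose current score exceeds $g$. A round is *productive* if its winner is a violator, and *idle* otherwise. The next two lemmas hold for any nonempty initial set, conditionally on the history up to the starting time.

**Lemma 3.** *Consider the rounds between two stopping times. Suppose that before each of them a set $B$ of at least $b$ violators is designated. Call the round a hit if its winner lies in $B$.*

*(a) The probability that $t$ of these rounds are idle before any hit occurs is at most $x^{bt}$.*

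*(b) If $b\ge2$ and at most $L$ hits can occur, the number $J$ of idle rounds satisfies $\mathbf E[e^{J/m}]\le e^{L/(b-1)}$.*

*Proof.* If the sample misses all violators outside $B$, the round is idle or a hit. Given this event, the sample also misses $B$ with probability at most $(1-b/n)^s\le x^b$. Thus, given the past,

$$\Pr[\text{idle}]\le x^b\Pr[\text{idle or hit}].$$

Let $J_t$ and $h_t$ count the idle rounds and hits so far. Then $x^{-bJ_t}\mathbf 1\{h_t=0\}$ is a nonnegative supermartingale, which gives (a).

Concavity of $u\mapsto1-x^u$ gives $x^{b-1}+(1-x^b)(1-1/b)\le1$. So $x^{-J_t}(1-1/b)^{h_t}$ is also a supermartingale. Hence $\mathbf E[x^{-J}]\le(1-1/b)^{-L}\le e^{L/(b-1)}$. ∎

**Lemma 4.** *Let $L\ge1$ be an integer. If at most $L$ rounds after a stopping time $\sigma$ can be productive, then*

$$\Pr[H_D(S_k)<1/g]\le eL\,e^{(\sigma+L-k)/m}.$$

*Proof.* Let $\sigma'\ge\sigma$ be the first time with at most $L$ violators, and let $J$ count the idle rounds between $\sigma$ and $\sigma'$. Lemma 3(b), with all violators designated and $b=L+1$, gives $\mathbf E[e^{J/m}]\le e$.

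Put $t=k-\sigma-L-J$. If $t>0$ and a violator remains at time $k$, then one of the violators present at $\sigma'$ has survived $t$ idle rounds. Apply Lemma 3(a) to each of them separately. Given the history at $\sigma'$, the probability is at most $Lx^t$. This bound is trivial when $t\le0$. Taking expectations finishes the proof. ∎

## III. Analysis of Sampled Greedy Algorithms

### A. Output Size Required for a Guarantee

By Lemma 1, whenever PresGreed selects a point of score above $d^2$, some positive $\rho_j$ becomes zero. This happens at most $d$ times. With sampling, a coordinate may instead pass through about $\ln m$ successive records.

The next lemma shows that no dataset is substantially worse. The difficulty is that a point can be large in many coordinates, and the score order need not agree with the order in any of them.

**Lemma 5.** *Run Algorithm 1 until $D$ is exhausted. Let $N$ count the winners with score above $d^2$, and put $\Lambda=d(1+\ln 3m)$. For all $t>0$,*

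$$\Pr[N\ge\Lambda+t]\le 4m\Lambda/t^2.$$

*Proof.* *Winning probabilities.* Put $y=e^{-(s-1)/n}$ and $Y_l=1+y+\dots+y^{l-1}$. If $s=1$, then $Y_n=n\le m$. Otherwise $(s-1)/n\ge1/(2m)$, so $Y_n\le1+2m$. In both cases $Y_n\le3m$.

When $n'\le n$ points are unselected, the $i$th point in the order wins with probability

$$w_i=\int_{1-i/n'}^{1-(i-1)/n'}s\,u^{s-1}\,du>0.$$

Since $u-1/n'\le ue^{-1/n}$ for $0\le u\le1$, we have

$$w_{i+1}\le y\,w_i.\tag{2}$$

Write $w(p)$ for the probability that $p$ wins, and $w(F)$ for the probability that the winner lies in $F$.

*Potential.* Put $\varphi_l=y^{l-1}/Y_l$ and

$$\Phi=\sum_{j=1}^d\sum_{l=1}^{\rho_j}\varphi_l.$$

Here $\varphi_1=1$, and $\varphi_l\le\ln(Y_l/Y_{l-1})$ for $l\ge2$. Thus $0\le\Phi\le\Lambda$, and $\Phi$ never increases.

*Charging one round.* Let $V$ be the set of points with score above $d^2$. For $p\in V$, take $j=j(p)$ from Lemma 1 and define

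$$F(p)=\bigcup_{p'\preceq p,\ j(p')=j}\big(\{p'\}\cup U_j(p'[j])\big).$$

These sets have three properties.

1. By Lemma 1, $p$ is the last point of $F(p)$ in the order. So (2) gives $w(F(p))\ge w(p)/\varphi_{|F(p)|}$.
2. For fixed $j$, the sets $F(p)$ with $j(p)=j$ are strictly nested subsets of $U_j(S[j])$. Their sizes are therefore distinct and at most $\rho_j$.
3. If $z\in F(p)$, then $U_j(z[j])\subseteq F(p)\setminus\{z\}$. Selecting $z$ therefore makes $\rho_j<|F(p)|$.

By properties 2 and 3, selecting $z$ removes from $\Phi$ a different term $\varphi_{|F(p)|}$ for each $p\in V$ with $z\in F(p)$. By property 1, $\Phi$ falls by at least

$$\chi(z)=\sum_{p\in V:\ z\in F(p)}\frac{w(p)}{w(F(p))}.$$

Exchanging the order of summation and using (2), we obtain

$$\sum_zw(z)\chi(z)=w(V),\qquad 0\le\chi(z)\le\sum_{p\succeq z}\frac{w(p)}{w(z)}\le3m.\tag{3}$$

*Concentration.* Let $Z$ be the sum over all rounds of $\mathbf 1\{z\in V\}-\chi(z)$, where $z$ is the winner. By (3), the summands are martingale differences with conditional second moment at most $(1+3m)w(V)$. The winners' values of $\chi$ sum to at most $\Lambda$, so $N\le\Lambda+Z$. Hence $\mathbf E[N]\le\Lambda$ and $\mathbf E[Z^2]\le4m\,\mathbf E[N]\le4m\Lambda$. Chebyshev's inequality completes the proof. ∎

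**Theorem 1.** *Put $k^*=d\ln m+m\ln d$. For every $\eta\in(0,1/2)$ there is $d_0$ such that the following statements hold whenever $d,m\ge d_0$.*

*(a) If $k\ge(1+\eta)k^*$, then on every dataset StocPresGreed achieves $H_D(S_k)\ge d^{-1/2-\eta}$ with probability at least $1-\eta$.*

*(b) If $d\le k\le(1-\eta)k^*$, then for every $\xi\in(0,1/2)$ there is a skyline dataset on which PresGreed achieves happiness at least $1-\xi$, while StocPresGreed has $H_D(S_k)\le\xi$ with probability at least $1-\exp(-d^{\eta/2})$.*

*Proof.* Asymptotic notation refers to $\min\{d,m\}\to\infty$ with $\eta$ fixed. Note that $d+m=o(k^*)$.

(a) Let $\sigma$ be the time of the $\lceil m\rceil$th idle round at level $d^2$. Then $\sigma\le1+N+\lceil m\rceil$. Since $m\Lambda=o((k^*)^2)$, Lemma 5 shows that, with probability $1-o(1)$,

$$\sigma\le d\ln m+\eta k^*/2.\tag{4}$$

Let $X_j=\{p\in D:p[j]>d^2S_\sigma[j]\}$ and $X=\bigcup_jX_j$. Fix a set $B$ of $b$ points with the largest $j$th coordinates. If $|X_j|\ge b$, then all points of $B$ remained unselected violators at level $d^2$ through $\lceil m\rceil$ idle rounds. By Lemma 3(a), this has probability at most $e^{-b}$. Thus $\mathbf E|X|\le d$, and with probability at least $1-\eta/2$,

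$$|X|\le2d/\eta.\tag{5}$$

Condition on a history up to $\sigma$ satisfying (4) and (5), and pass to the level $d^{1/2+\eta}$. The later productive winners outside $X$ form a ladder over $S_\sigma$ to which Lemma 2(a) applies. So at most $L=\lceil5d/\eta\rceil=o(k^*)$ later rounds are productive. Lemma 4 bounds the conditional failure probability by

$$eL\exp\Big(-\ln d-\frac{\eta k^*}{4m}\Big)\le\frac{eL}{d}\,d^{-\eta/4}=o(1).$$

Adding the three failure probabilities proves (a).

(b) *The dataset.* Among the coordinates $3,\dots,d$, call the first $d_1=\lceil d/\ln d\rceil$ *short* and the rest *long*. Put $\ell_j=1$ for short $j$ and $\ell_j=\lceil m\rceil$ for long $j$. Let $\beta_3=1/\xi$ and $\beta_{j+1}=\beta_j^{\lceil m\rceil+1}$.

List $j$ consists of $\ell_j$ points whose $j$th coordinates are $\beta_j^{\ell_j},\dots,\beta_j^2,\beta_j$. Give them ranks $1,\dots,\ell_j$ in this order. Add filler points to reach $n$ points in total, and set all unspecified entries in coordinates $3,\dots,d$ to 1. Each point has first two coordinates $(1-u,1+u)$, with a different $u\in[0,\xi]$ for each point. This makes $D$ a skyline dataset. One filler has $u=0$ and is preselected.

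Call a point $p$ of list $j$ *live* if $p[j]>S[j]$. Comparing it coordinatewise with a point attaining $S[j]$ shows that its score is exactly $p[j]/S[j]$, which lies in $[\beta_j,\beta_{j+1})$. The same comparison shows that every point that is not live has score at most $1/(1-\xi)<\beta_3$. Live points therefore come first in the order, sorted by decreasing $j$ and then by rank.

PresGreed thus selects the $d-2$ points of rank one first and reaches happiness at least $1-\xi$. Any set that contains the preselected point but misses a point of rank one has happiness at most $\xi$. It remains to bound the probability that StocPresGreed collects all of them.

Let $n\to\infty$. In each of the first $k$ rounds, any $a$ given unselected list points are all missed with probability tending to $x^a$. In the limit, list points are therefore sampled independently, each with probability $1-x$. There are finitely many rounds and list points, so it suffices to prove a strict bound for this limiting process.

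*Records.* Call a round *long* if its winner is a live point of a long list. Let $N_1$ count the long rounds when the process runs indefinitely. Given the past and that the winner is a live point of list $j$, its rank is $i$ with probability proportional to $x^{i-1}$ among the live ranks. This law depends only on the state of list $j$, so different lists have independent sequences of such ranks.

In one sequence, consider the first rank that is at most $i$. Whatever the earlier ranks were, it equals $i$ with probability

$$\pi_i=\frac{x^{i-1}}{1+x+\dots+x^{i-1}}=\frac{e^{1/m}-1}{e^{i/m}-1}\ge\frac1i-\frac1{2m}.$$

The inequality uses $1/(e^u-1)\ge1/u-1/2$. Hence $N_1$ is a sum of independent indicators with mean at least $(d-d_1-2)(\ln m-1)=(1-o(1))\,d\ln m$. Chernoff's bound gives, for large $d$ and $m$,

$$\Pr[N_1\le(1-\eta)d\ln m]\le e^{-d}.$$

*Waiting.* A point of a short list can win only in a round that is not long. Whether a round is long does not depend on which short-list points are sampled. Let $N_2$ be the number of rounds that are not long, counted until every short-list point has been sampled in such a round. For $t=(1-\eta)m\ln d$,

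$$\Pr[N_2\le t]\le(1-x^t)^{d_1}\le\exp(-d^\eta/\ln d).$$

Collecting all points of rank one requires $N_1+N_2\le k\le(1-\eta)k^*$, so one of these two events must occur. Their total probability is less than $\exp(-d^{\eta/2})$ for large $d$. ∎

Letting $\xi\to0$, we see that the worst-case expected approximation ratio jumps at $k^*$ from at most $\exp(-d^{\eta/2})$ to at least $(1-\eta)d^{-1/2-\eta}$. Each term of $k^*$ imposes a restriction.

- Because of $d\ln m$, only a constant speed-up is safe when $k=O(d)$.
- Because of $m\ln d$ and (1), fixed values of $\epsilon$ and $\lambda$ put *every* $k\ge d$ below the threshold once $d$ is large.

The exponent $1/2$ in (a) cannot be improved when $k$ is polynomial in $d$. Take a prime $q$ with $d/4\le q^2\le d$ and a constant $h$ with $q^{h+1}>k$. Use the incidence vectors of the graphs of polynomials of degree at most $h$ over $\mathbb F_q$, as in [7], padded to length $d$ and with zeros replaced by tiny positive values. Two graphs share at most $h$ of their $q$ elements. Any unselected vector, used as a utility function, shows that a $k$-subset has happiness $O(d^{-1/2})$.

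### B. Regret Guarantee in Fixed Dimension

Lemma 2(b) controls only ladders whose scores lie in a narrow range, while a sampled winner may be far from the best available point. We therefore lower the level in stages and tolerate a growing number of violators. This avoids paying a waiting time at every stage.

**Lemma 6.** *Let $0<r\le1$, $M=r^{-(d-1)/2}$ and $a\ge M$. For any nonempty initial set, let $T_0$ be a stopping time at which at most one score exceeds $d^2$. There is a stopping time $T\ge T_0$ at which at most $Ca$ scores exceed $1+r$, and, given the history at $T_0$,*

$$\mathbf E\big[e^{(T-T_0)/m}\big]\le\exp\Big(\frac{Ca}{m}+\frac{CM}{a}\Big).$$

*Proof.* Put $r_i=d^2(2/3)^i$, and let $I$ be the first index with $r_I\le r$. Put $\kappa=(2/3)^{1/4}$ and

$$b_i=1+\lceil a\kappa^{I-i}\rceil,\qquad a_0=1,\qquad a_i=a_{i-1}+b_i\quad(1\le i\le I).$$

We have $a\kappa^I\ge cMr^{1/4}\ge c$. Consequently $a_i\le Ca\kappa^{I-i}$ for $0\le i\le I$.

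Let $T_i\ge T_{i-1}$ be the first time at which at most $a_i$ scores exceed $1+r_i$, and put $T=T_I$. Between $T_{i-1}$ and $T_i$, work at level $1+r_i$. Let $X$ be the set of points whose scores exceeded $1+r_{i-1}$ at time $T_{i-1}$, so $|X|\le a_{i-1}$. In each round of this stage, designate all violators outside $X$. There are at least $b_i$ of them.

The winners of the hits form a ladder over $S_{T_{i-1}}$ satisfying Lemma 2(b). Since $d\ge2$ and $r_I>2r/3$, their number is at most

$$L_i=Cr_i^{-(d-1)/2}\le CM\kappa^{2(I-i)}.$$

At most $|X|$ other rounds of the stage are productive. By Lemma 3(b), given the history at $T_{i-1}$,

$$\mathbf E\big[e^{(T_i-T_{i-1})/m}\big]\le\exp\Big(\frac{a_{i-1}+L_i}{m}+\frac{L_i}{b_i-1}\Big).$$

Summing geometric series gives $\sum_i(a_{i-1}+L_i)\le Ca$ and $\sum_iL_i/(b_i-1)\le CM/a$. Multiplying the conditional bounds proves the lemma. ∎

**Theorem 2.** *Fix $d\ge2$. For any $k\ge2$ and $m\ge1$, put*

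$$K=m\ln\Big(1+\frac{e^{k/m}}{m}\Big).$$

*(a) On every dataset and for every $0<r\le1$, StocPresGreed satisfies*

$$\Pr[R_D(S_k)>r]\le Cr^{-(d-1)/2}/K.$$

*In particular, $R_D(S_k)\le CK^{-2/(d-1)}$ with probability at least $0.9$.*

*(b) On some skyline dataset, $R_D(S_k)\ge cK^{-2/(d-1)}$ with probability at least $0.9$.*

*Proof.* We use the identity $e^{k/m}=m(e^{K/m}-1)$.

(a) Let $T_0$ be the first time at which at most one score exceeds $d^2$. In each round up to $T_0$, one of the first two points wins with probability at least $1-x^2$. By Lemma 1, such a win strictly decreases some $\rho_j$ to a value at most 1. This can happen at most $2d$ times.

Thus $T_0-1$ is stochastically dominated by a sum of $2d$ independent geometric variables $G$ with success probability $1-x^2$. Each has $\mathbf E[x^{-G}]=1+1/x<4$, so $\mathbf E[e^{T_0/m}]\le C$.

Apply Lemma 6 with $a=M=r^{-(d-1)/2}$. After time $T$, at most $CM$ rounds are productive at level $1+r$. Lemma 4 gives a constant $C_1=C_1(d)$ such that

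$$\Pr[R_D(S_k)>r]\le C_1M\,e^{(C_1M-k)/m}.$$

If $C_1M\le K/2$, the right side is at most

$$\frac{C_1M\,e^{K/(2m)}}{m(e^{K/m}-1)}=\frac{C_1M}{2m\sinh(K/(2m))}\le\frac{C_1M}{K}.$$

Otherwise $2C_1M/K>1$, and the claim is trivial.

(b) Put $\ell=\lceil2e^5K\rceil$. Since $K\ge\ln2$, we have $\ell=O(K)$. Choose $\ell+2$ points on the positive part of the unit sphere with pairwise distances at least $\Delta=c\ell^{-1/(d-1)}$. Place all remaining points on the same part of the sphere, within $\Delta/2$ of one chosen point. This is a skyline dataset.

Among the other chosen points, take $\ell$ that are not preselected and call them *targets*. If a target $p$ is missed, the utility vector $v=p$ shows that the regret is at least $\Delta^2/8\ge cK^{-2/(d-1)}$.

Again let $n\to\infty$. With $i$ targets left, a round selects one with probability at most $1-x^i$. The number of rounds needed therefore stochastically dominates a sum $W$ of independent geometric variables with success probabilities $1-x^i$, for $1\le i\le\ell$. Its mean satisfies

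$$\mathbf E[W]\ge\int_1^\ell\frac{du}{1-e^{-u/m}}=m\ln\frac{e^{\ell/m}-1}{e^{1/m}-1}\ge k+5m.$$

The last step uses $e^{1/m}-1\le2/m$ and the convexity bound $e^{\ell/m}-1\ge2e^5(e^{K/m}-1)$. Its variance is

$$\sum_{i=1}^\ell\frac1{4\sinh^2(i/(2m))}\le\frac{\pi^2m^2}{6}.$$

Chebyshev's inequality gives $\Pr[W\le k]<0.07$. This proves (b) for sufficiently large $n$. ∎

The optimal worst-case regret with $k$ points has order $k^{-2/(d-1)}$ [8]–[10], so $K$ acts as an effective output size. It satisfies

$$k-m\ln m\le K\le e^{k/m}=\frac{\lambda}{\lambda-1+\epsilon}.$$

Fixed values of $\epsilon$ and $\lambda$ therefore impose a regret floor that no output size removes. Any fixed $\lambda>1$ imposes one even as $\epsilon\to0$.

These bounds also locate the necessary sample size. If $k/m=(1-\eta)\ln k$, then $K\le k^{1-\eta}$. If $k/m=(1+\eta)\ln k$ and $k$ is large, then $K\ge\eta k/(1+\eta)$. The optimal order thus appears at $(1+o(1))(n/k)\ln k$ samples per round.

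### C. Accelerated Processing with a Final Scan

The proofs identify the cause of each loss. Records are needed because only one coordinate maximum is preselected. Waiting is slow because the last few violators are rarely drawn. Algorithm 2 addresses both and solves at most $n+ks/2$ LPs.

> **Algorithm 2: ScanPresGreed** (for $k\ge5d$)
> 1. Select a maximizer of each of the $d$ coordinates.
> 2. Perform $\lfloor k/2\rfloor-d$ sampled rounds as in Algorithm 1.
> 3. Compute every remaining score once. Add the $\lceil k/2\rceil$ points with the highest scores, or all remaining points if there are fewer.

**Theorem 3.** *Put $K'=\min\{k,k^2/m\}$. On every dataset, each of the following holds for the output $S$ of Algorithm 2 with probability at least $0.9$.*

*(a) $R_D(S)\le C(K')^{-2/(d-1)}$.*

*(b) $H_D(S)\ge d^{-1/2-\eta}$, provided that $d$ is sufficiently large in terms of $\eta>0$ and $K'\ge450d/\eta$.*

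*Proof.* Step 2 has at least $k/5$ rounds, and step 3 removes all violators if at most $\lceil k/2\rceil$ remain. By Markov's inequality, it suffices to reach that state within $k/50$ rounds in expectation.

(a) After step 1 all scores are at most $d$, so Lemma 6 applies immediately. Let $C_2\ge1$ be its constant. Put $\theta=1/(100C_2)$, $a=\theta k$ and $M=\theta^2K'$. If $M<1$, the claim is trivial. Otherwise use the level $1+M^{-2/(d-1)}$. By Jensen's inequality, the expected number of rounds until at most $C_2a\le k/2$ violators remain is at most

$$C_2(a+mM/a)\le2C_2\theta k=k/50.$$

(b) Use the level $d^{1/2+\eta}$. By Lemma 2(a), at most $L=3d/\eta$ rounds are productive. Apply Lemma 3(b) with all violators designated and $b=\lceil k/2\rceil+1$. Jensen's inequality bounds the expected number of rounds by

$$L(1+2m/k)\le3Lk/K'\le k/50.\qquad ∎$$

For fixed $\epsilon$ and $\lambda$ and $k\le n$, Algorithm 2 solves $O(n)$ LPs and has $K'=\Omega(k)$, whereas $K=O(1)$ for StocPresGreed. In high dimension, the output size needed falls from $d\ln m+m\ln d$ to $O_\eta(d+\sqrt{dm})$.

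## IV. Related Work

Nanongkai et al. [1] introduced the query and its greedy algorithm. Agarwal et al. [8], Cao et al. [9] and Xie et al. [10] obtained the optimal worst-case order of regret by geometric constructions. That order is therefore not new in Theorem 3(a), whose purpose is to show that the losses of sampling can be repaired cheaply. Luenam et al. [11] studied the approximability of the happiness objective. Kamenev [12] obtained optimal rates for deterministic adaptive approximation of convex bodies in the Hausdorff metric.

Mirzasoleiman et al. [13] introduced the sampled greedy method for submodular maximization, where about $n\ln(1/\epsilon)$ evaluations lose only $\epsilon$ in the approximation ratio. Qiu et al. [14] and Dong and Zheng [15] brought sampling to regret queries. Zheng et al. [2] added the sample factor and the analysis through $\gamma$. We know of no earlier matching upper and lower bounds for these sampled regret algorithms.

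The closest negative result is due to Hashemi et al. [16]. They showed that small samples of fixed size prevent exact support recovery in sparse reconstruction, and proposed samples that grow to a full scan. Our results concern approximate quality with any output size, and they include the separate cost of records. Cohen et al. [17] analyzed random training sets for greedy reduced bases. Their smoothness assumptions make large errors occur on a set of substantial measure, whereas a single point can determine the regret here.

Several of our tools have antecedents. The determinant argument behind Lemma 2(a) appears in Woodruff and Yasuda [3] and in Milo's rank bound for perturbed triangular matrices [4]. The independence used in Theorem 1(b) is a weighted form of Rényi's theorem on records [18]. Harmonic potentials for decreasing random processes appear in Karp et al. [19]. Sampling first and then collecting violators by a scan is familiar from Clarkson [20]. The new steps are the charging argument of Lemma 5 and the staged analysis of Lemma 6.

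## V. Conclusion

We determined the worst-case cost of a speed-up $m$ in StocPresGreed. The algorithm needs $(1+o(1))(d\ln m+m\ln d)$ points before it has a reliable guarantee. In fixed dimension, its $k$ points are worth $m\ln(1+e^{k/m}/m)$ points, up to a constant factor. Full preselection and one final scan remove both losses.

The datasets behind Theorem 1(b) have a very large numerical range, and typical data may behave much better. How the record term depends on that range remains open.
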